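# Pruning the k-nearest neighbor restricted Delaunay polyhedron to recover a smooth full-dimensional support and its topology in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points be drawn in $\mathbb R^d$, $d\ge2$, from a density $f$ that is continuous and positive on its support $S$, a compact $d$-manifold with $\mathcal C^2$ boundary. Aaron proposed to estimate $S$ by the Delaunay polyhedron $D_k$ restricted to the $k$-nearest neighbor graph. She stated that $D_k$ is asymptotically almost surely (a.a.s.) homeomorphic to $S$ for $d=2$ and a suitable $k$ of order $\ln n$, and left $d\ge3$ open.

We give a data-driven pruning of $D_k$ that is a.a.s. ambient isotopic to $S$ in every dimension, whenever $a\ln n\le k\le\sqrt n$ with $a>-1/\ln(1-2^{-d})$. For the mutual neighbor graph, no smaller constant allows an isotopy with vanishing displacement. A choice of $k$ depending only on $n$ and $d$ gives Hausdorff error $O((\ln n/n)^{2/(d+1)})$.

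Some pruning is necessary. For $d=2$, $f$ Lipschitz on $S$ and $\ln n\le k=o(n)$, we find the exact asymptotic probability that $D_k$ is homeomorphic to $S$. The threshold is $k\asymp n^{1/13}$, so the logarithmic statement has to be corrected. For $d\ge3$, $D_k$ is a.a.s. not a manifold when $\ln n\le k\le c\,n^{1/(d+1)}(\ln n)^{d/(d+1)}$ with $c$ small. For a ball, this upper limit is sharp up to the constant.

**Key Words:** Delaunay complex, nearest neighbor graph, support estimation, ambient isotopy, Poisson approximation.

## 1 Introduction

We observe independent points $\mathcal X_n=\{X_1,\dots,X_n\}$ of $\mathbb R^d$ with unknown density $f$ and support $S$. The goal is a polyhedron, with vertices among the observations, that is close to $S$ and has the topology of $S$.

Aaron [3] suggested keeping the Delaunay simplices whose edges all belong to the $k$-nearest neighbor graph. The attraction of this rule is that $k$ can be chosen without knowing $f$ or $S$. Theorem 2 of [3] states that, in the plane, the result is a.a.s. homeomorphic to a smooth support when $k$ is a large enough multiple of $\ln n$. Higher dimensions are left open there, as is improving the Hausdorff rate $(\ln n/n)^{1/d}$.

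We reach both goals by adding a pruning step (Theorem 1). We also prove that, for logarithmic $k$, the unpruned polyhedron has the wrong topology in every dimension, including the plane (Theorems 2 and 3).

### 1.1 Support estimation methods

The classical estimator is a union of balls centered at the observations [13]. For smooth full-dimensional supports, the $r$-convex hull [17] and the local convex hull of Aaron and Bodart [4] attain the Hausdorff rate $(\ln n/n)^{2/(d+1)}$. This is the minimax order up to at most a logarithmic factor [1].

The local convex hull is also eventually homeomorphic to a sufficiently smooth support [4]. Thus neither this rate nor the existence of some topologically correct estimator is new here. However, that estimator is a union of overlapping polytopes governed by a radius. It does not say whether the Delaunay complex, restricted to about $\ln n$ neighbors, contains a triangulation of $S$.

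### 1.2 Topology recognition methods

Edelsbrunner and Shah [14] proved that the Delaunay complex restricted to $S$ triangulates $S$ under their closed ball property. That restriction requires knowing $S$, and its good behavior on curves and surfaces does not persist in higher dimensions [16]. For manifolds without boundary, Aamari and Levrard [2] obtain isotopic reconstructions by subsampling and weighting the points.

Removing Delaunay simplices from the outside goes back to Boissonnat [11]. The closest work in this direction is that of Attali, Clémot, Dornelas and Lieutier [8]. They collapse an $\alpha$-complex along the normals of a sampled hypersurface, under angle conditions that they verify in $\mathbb R^3$. We borrow the idea of sorting facets by their orientation with respect to a normal field. In our setting the sample fills a domain and no angle condition is assumed. Instead we prove that long chains of badly oriented facets do not occur.

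### 1.3 The proposed estimator

For observations $x\ne y$, let $N(x,y)$ be the number of observations, $x$ included, in the open ball of center $x$ and radius $|x-y|$. Then $y$ is one of the $k$ nearest neighbors of $x$ exactly when $N(x,y)\le k$.

The *mutual* graph joins $x$ and $y$ when $N(x,y)\le k$ and $N(y,x)\le k$. The *symmetric* graph joins them when at least one of these inequalities holds. The convention is not specified in [3]. Our results hold for both, unless we say otherwise.

**Definition 1** ([3]). $D_k$ is the union of the Delaunay simplices, of all dimensions, whose edges all belong to the $k$-nearest neighbor graph.

In the spirit of the poles of [5], we read the outward direction from large empty balls.

**Definition 2** (Outward direction). For $x\in\mathbb R^d$, let $z$ be a point nearest to $x$ in $\{z:\operatorname{dist}(z,\mathcal X_n)\ge1/\ln n\}$, with ties broken lexicographically. Put $\hat\nu(x)=(z-x)/|z-x|$, or $\hat\nu(x)=0$ if $z=x$.

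**Definition 3** (Pruned polyhedron). In a family of Delaunay $d$-simplices, a facet $F$ is *free* if it belongs to exactly one member. Let $u_F$ be its unit normal pointing out of that member, and $x_F$ its barycenter. A free facet is an *overhang* if
$$\langle u_F,\hat\nu(x_F)\rangle\le\varepsilon_n:=n^{-1/(3d)}.$$
Start from the $d$-simplices of $D_k$, and delete a simplex having an overhang for as long as one exists. The union of the remaining $d$-simplices is $D_k^\flat$.

A member of a subfamily without overhangs is never deleted. So, whatever the order of the deletions, the result is the largest subfamily without overhangs.

### 1.4 Definitions and notations

$\mathcal B(x,R)$ is an open ball, called *empty* if it contains no observation. Lebesgue measure is $V$, and $\cong$ means "homeomorphic". A property holds a.a.s. if its probability tends to 1. It holds e.a.s. if, almost surely, it holds for all large $n$. The observations are almost surely in general position.

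Let $b$ be the signed distance to $\partial S$, negative inside $S$. Near $\partial S$, $\Pi$ is the projection onto $\partial S$ and $\nu=\nabla b$ is the outer normal. The sequence $k=k_n$ is deterministic, and we put
$$h=\Big(\frac{\ln n}n\Big)^{1/d},\qquad r=\Big(\frac kn\Big)^{1/d},\qquad k_n^*=n^{\frac1{d+1}}(\ln n)^{\frac d{d+1}},\qquad a_d=\frac{-1}{\ln(1-2^{-d})}.$$
The positive constants $c,C$ do not depend on $n$ or $k$ and may change from line to line. In the proofs, $n$ is large.

## 2 Preservation of the topology and estimation of the support

### 2.1 Hypotheses

Throughout, $d\ge2$ and the following hold.

- **H1:** $S$ is a compact $d$-dimensional submanifold of $\mathbb R^d$ with $\mathcal C^2$ boundary.
- **H2:** $f|_S$ is continuous and positive.

Only Theorem 2 uses the additional hypothesis:

- **H3:** $f|_S$ is Lipschitz.

### 2.2 Number of neighbors

**Property 1.** *Assume H1 and H2.*

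1. *There is $C$ such that, if $k\ge a\ln n$ with $a>a_d$, then a.a.s. every Delaunay $d$-simplex whose circumcenter lies in $\{b\le-Ch\}$ belongs to $D_k$. This holds e.a.s. if $a>2a_d$.*
2. *For the mutual graph, if $k\le a\ln n$ with $a<a_d$, then any fixed ball of $S$ is a.a.s. not contained in $D_k$.*

We have $a_d<2^d$. The constant $\tilde a_d$ of [3], which also covers simplices at the boundary, exceeds $2^{d+1}$.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\tilde a_d$ | 12.32 | 21.98 | 40.33 | 75.64 |
| $a_d$ | 3.48 | 7.49 | 15.49 | 31.50 |

### 2.3 The pruned polyhedron in any dimension

**Theorem 1.** *Assume H1 and H2, and let $a\ln n\le k\le\sqrt n$ with $a>a_d$. Put*
$$\Delta_n=\Big(\frac kn\Big)^{2/d}+\frac{\ln n}{k}\Big(\frac kn\Big)^{1/d}.$$
*There is $C$ such that, a.a.s., an ambient isotopy of $\mathbb R^d$ carries $S$ onto $D_k^\flat$ and moves no point by more than $C\Delta_n$. This holds e.a.s. if $a>2a_d$.*

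In particular $D_k^\flat\cong S$, and the Hausdorff distances $d_H(D_k^\flat,S)$ and $d_H(\partial D_k^\flat,\partial S)$ are at most $C\Delta_n$. The e.a.s. statement applies to the choice $k=\lceil\tilde a_d\ln n\rceil$ of [3]. It also applies to $k=\lceil k_n^*\rceil$, which gives the rate $(\ln n/n)^{2/(d+1)}$ without knowledge of $f$ or of the curvature of $\partial S$.

If a homeomorphism of $\mathbb R^d$ moves points by at most $\Delta$, the image of $S$ contains $\{b\le-\Delta\}$. Hence, by Property 1(2), for the mutual graph and $k\le a\ln n$ with $a<a_d$, a.a.s. no subset of $D_k$ is such an image with $\Delta=o(1)$. In this sense $a_d$ is optimal.

### 2.4 The unpruned polyhedron

**The two-dimensional case.**

**Theorem 2.** *Let $d=2$, assume H1–H3, and let $\ln n\le k=o(n)$. Then*
$$P(D_k\cong S)=e^{-\Lambda_n}+o(1),\qquad \Lambda_n=243\sqrt2\,\pi^{5/2}\,\frac{\sqrt n}{k^{13/2}}\int_{\partial S}\sqrt f .$$
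*In this range, $D_k\cong S$ a.a.s. if and only if $k/n^{1/13}\to\infty$.*

For the logarithmic $k$ of [3, Theorem 2] the probability therefore tends to 0, not to 1. The gap is in Section D.2 of [3], where a side missing from the graph is taken to be longer than an adjacent side that is present. This is true for a graph of fixed radius. It can fail for nearest neighbors, because $N$ is not symmetric.

The failure is very rare. For the uniform law on a disc and $k=\lceil12.32\ln n\rceil$, the value of $\Lambda_n$ is about $2\cdot10^{-7}$ at $n=1000$, and it reaches 1 between $n=10^{29}$ and $n=10^{30}$. This is consistent with the good simulation results of [3].

**Other dimensions.** For $d\ge3$ the failure is stronger, and discarding the lower-dimensional simplices does not repair it.

**Theorem 3.** *Let $d\ge3$ and assume H1 and H2.*

1. *There is $c>0$ such that, if $\ln n\le k\le ck_n^*$, then a.a.s. neither $D_k$ nor the union of its $d$-simplices is a topological manifold with boundary.*
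2. *If $S$ is convex and $\partial S$ contains a nonempty open piece of a hyperplane, the same holds whenever $\ln n\le k=o(n)$.*
3. *If $S$ is a ball, there is $C$ such that, for $k\ge Ck_n^*$, $D_k$ is e.a.s. the convex hull of $\mathcal X_n$, and so is homeomorphic to $S$.*

## 3 Conclusion and perspectives

Under H1 and H2, about $2^d\ln n$ neighbors suffice for the restricted Delaunay complex to contain a triangulation of $S$, and a greedy rule extracts it. The unpruned polyhedron needs polynomially many neighbors. For $d\ge3$ and some smooth convex supports, it fails throughout the range $\ln n\le k=o(n)$.

We have not treated supports of dimension less than $d$, the optimal constant for the symmetric graph, or the planar threshold when only triangles are kept. The margin $\varepsilon_n$ was chosen for the asymptotic proof, and its finite-sample tuning is open.

## A Some useful lemmas

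### A.1 Standard tools

Write $\mu(A)=n\int_Af$.

**Poissonization.** On a set of probability $q$, the sample and a Poisson process of intensity $\mu$ can be coupled so as to agree with probability at least $1-q$. Indeed, the total variation distance between the laws $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ [10].

**Mecke formula** [18, Corollary 3.2.3]. The expected number of ordered $j$-tuples of the Poisson process having a given property is the $\mu^{\otimes j}$-integral of the probability that a tuple has this property once added to the process.

**Blaschke–Petkantschin formula** [18, Theorem 7.3.1]. If $x_i=z+Ru_i$ with $|u_i|=1$ for $0\le i\le d$, then
$$dx_0\cdots dx_d=d!\,R^{d^2-1}\,V(\operatorname{conv}(u_0,\dots,u_d))\,dz\,dR\,du_0\cdots du_d .$$

**Poisson approximation** [7, Theorem 1]. Let $I_j$ be finitely many indicators, with means $p_j$ of sum $\lambda$. Suppose that each $I_j$ is independent of the family indexed outside a set $J_j\ni j$. Then
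$$\Big|P\Big(\sum_jI_j=0\Big)-e^{-\lambda}\Big|\le\min(1,\lambda^{-1})\sum_j\Big(\sum_{i\in J_j}p_ip_j+\sum_{i\in J_j\setminus\{j\}}E[I_iI_j]\Big).$$

### A.2 Empty balls

Fix $\tau>0$ such that $b$ is $\mathcal C^2$ on $\{|b|\le2\tau\}$, and $(p,s)\mapsto p+s\nu(p)$ is a diffeomorphism from $\partial S\times[-2\tau,2\tau]$ onto this set, with $b(p+s\nu(p))=s$. The ball $\mathcal B(p-\tau\nu(p),\tau)$ lies in $S$, and $\mathcal B(p+\tau\nu(p),\tau)$ lies outside $S$.

For $|b(x)|\le\tau/2$, put $x^-=\Pi(x)-\tau\nu(x)$. Since $b$ is 1-Lipschitz, $b(y)\le|y-x^-|-\tau$ for all $y$. For $|u|=1$ and $0\le\lambda\le\tau$, we have
$$|x+\lambda u-x^-|-\tau\le b(x)+\lambda-\frac\lambda6|u-\nu(x)|^2. \tag{1}$$
This follows from $|x+\lambda u-x^-|^2=(A+\lambda)^2-A\lambda|u-\nu(x)|^2$, where $A=\tau+b(x)\ge\lambda/2$.

**Lemma 1.** *There are $0<c_0<1<C_0$ such that, for $\ln n\le k=o(n)$, the following event $E_n$ has probability $1-O(n^{-2})$:*

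- *every empty ball $B$ satisfies $V(B\cap S)\le C_0h^d$;*
- *observations at distance at most $c_0r$ are joined in the graph, and observations at distance at least $C_0r$ are not.*

*Proof.* Balls form a Vapnik–Chervonenkis class. By the $\varepsilon$-net theorem [15], with probability $1-O(n^{-2})$ every ball of probability at least $C\ln n/n$ contains an observation.

A ball of radius $s\le\tau$ centered in $S$ has $\mu$-mass between $cns^d$ and $Cns^d$. Apply Chernoff's bounds on a $c_0r$-net of $S$, which has $O(n)$ points. For $c_0$ small and $C_0$ large, with probability $1-O(n^{-2})$, all balls of radius $2c_0r$ centered on the net contain at most $k$ observations, and all those of radius $C_0r/2$ contain more than $k$. □

We are free to decrease $c_0$ and increase $C_0$. Put
$$w(\rho)=(\rho h^d)^{1/(d+1)},\qquad t(\rho)=w(\rho)^2/\rho .$$
Then $w$ increases, $t$ decreases, $w(h)=t(h)=h$, and $w^{d-1}t=h^d$. The next estimates are of a familiar kind; see [6] for planar versions at fixed radius.

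**Lemma 2.** *There is $C_1\ge1$ such that, on $E_n$, every empty ball $B=\mathcal B(z,R)$ has the following properties.*

1. *$R<b(z)^++C_1h$.*
2. *If $C_1h\le\rho\le\min(R,\tau)$, then $b\ge-Ct(\rho)$ on $\overline B$. Moreover, each observation $x\in\partial B$ satisfies $|(z-x)/R-\nu(x)|\le Cw(\rho)/\rho$.*
3. *If $\rho=b(z)\in[C_1h,\tau/2]$ and $\overline B$ meets $S$, then $\rho\le R\le\rho+Ct(\rho)$ and $\overline B\cap S\subset\mathcal B(\Pi(z),Cw(\rho))$.*

*Proof.* (1) If $C_1$ is large, no ball of radius $C_1h$ centered in $S$ is empty.

(2) Suppose that $y\in\overline B$ and $b(y)\le-e$, with $0<e\le\rho$. Then $y$ lies in a closed ball of radius $\rho$ contained in $\overline B$. It is also within $\rho-e$ of the center of a ball of radius $\rho$ contained in $S$. The intersection of these two balls has volume at least $ce^{(d+1)/2}\rho^{(d-1)/2}$. This exceeds $C_0h^d$ for $e=Ct(\rho)$ with $C$ large, and this value is at most $\rho$ if $C_1$ is large. The first claim follows.

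Now let $u=(z-x)/R$. The first claim applies on $\mathcal B(x+\rho u,\rho)\subset B$, so $|x+\rho u-x^-|-\tau\ge\rho-Ct(\rho)$. By inequality (1), $|u-\nu(x)|^2\le Ct(\rho)/\rho$.

(3) The point $z-R\nu(z)$ has signed distance $\rho-R$, so part (2) bounds $R$. Take $\Pi(z)$ as origin. A point $y\in\overline B\cap S$ lies outside the outer tangent ball, so $\langle y,\nu(z)\rangle\le|y|^2/(2\tau)$. Therefore
$$|y|^2\le2\rho\langle y,\nu(z)\rangle+R^2-\rho^2\le|y|^2/2+C\rho\,t(\rho).\qquad\square$$

**Lemma 3.** *On $E_n$, if $|b(x)|\le1/(2\ln n)$, then $|\hat\nu(x)-\nu(x)|\le C(h\ln n)^{1/2}=o(\varepsilon_n)$.*

*Proof.* Put $s=1/\ln n$, and let $z=x+\lambda\hat\nu(x)$ be the point of Definition 2. The point $\Pi(x)+s\nu(x)$ is a competitor, so $\lambda\le s-b(x)$. Lemma 2(1) gives $b(z)\ge s-C_1h$. Hence $\lambda\ge s/3$ and $b(z)\ge b(x)+\lambda-C_1h$. By (1), $\lambda|\hat\nu(x)-\nu(x)|^2\le6C_1h$. □

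### A.3 A criterion for isotopy

**Lemma 4.** *Let $K$ be the union of a family of Delaunay $d$-simplices, with $\{b\le-\Delta\}\subset K\subset\{b\le\Delta\}$ and $\Delta<\tau$. Suppose that $\langle u_F,\nu(x)\rangle>0$ for every free facet $F$ and every $x\in F$. Then an ambient isotopy carries $S$ onto $K$ and moves points by at most $\Delta$.*

*Proof.* Let $x\in\partial K$. Take a ball $W$ centered at $x$ that meets only free facets containing $x$. The vectors $v$ such that $\langle u_F,v\rangle>0$ for all these facets form an open cone $\Gamma$, which contains $\nu(x)$.

We claim that $(y-\Gamma)\cap W\subset K$ for every $y\in K\cap W$. As $K$ is the closure of its interior, it suffices to consider an interior point $y$ and a segment $[y,y-v]\subset W$, with $v\in\Gamma$, that avoids all faces of dimension at most $d-2$. Such a segment could leave $K$ only through a free facet, and its direction forbids this.

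The set $(y-\Gamma)\cap W$ is open, so it lies in the interior of $K$. Thus, for small $s>0$, the point $x-s\nu(x)$ is interior to $K$. Also $x+s\nu(x)\notin K$, since otherwise $x$ would be interior.

At each of its points on $\partial K$, a normal segment $\{p+s\nu(p):|s|\le\tau\}$ therefore passes from the interior of $K$ to the complement. So it meets $\partial K$ exactly once, at some $s=\psi(p)\in[-\Delta,\Delta]$. The function $\psi$ has a compact graph, hence is continuous. For $0\le\theta\le1$, the maps
$$p+s\nu(p)\longmapsto p+\big(s+\theta\,\psi(p)(1-|s|/\tau)\big)\nu(p),\qquad|s|\le\tau,$$
extended by the identity, form the required isotopy. □

## B Proof of Property 1

Since $D_k$ increases with $k$, we take $k=\lceil a\ln n\rceil$ in (1) and $k=\lfloor a\ln n\rfloor$ in (2).

(1) Work on $E_n$. A Delaunay simplex with circumcenter in $\{b\le-3C_1h\}$ has circumradius $R<C_1h$. Suppose that two of its vertices satisfy $N(x,y)>k$, and let $\ell$ be the distance from $x$ to its $(k+1)$th neighbor. Then $\ell\le2R<2C_1h$ and $\mathcal B(x,\ell)\subset S$. Shrinking the circumball towards $x$ gives an empty ball of radius $\ell/2$ inside $\mathcal B(x,\ell)$.

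Fix $\delta>0$. The unit ball contains finitely many balls, each of relative volume $(1-\delta)2^{-d}$, such that every ball of radius $1/2$ inside it contains one of them. Given $x=X_i$ and $\ell$, the $k$ nearest neighbors of $x$ form an independent sample with density proportional to $f$ on $\mathcal B(x,\ell)$. By uniform continuity of $f$ and a union bound, the situation above has probability at most
$$C_\delta\,n\,\big(1-(1-2\delta)2^{-d}\big)^k .$$
For small $\delta$, this tends to 0 if $a>a_d$, and is summable if $a>2a_d$.

(2) We force a local configuration, as is done for connectivity in [9]. Inside the given ball, take a ball of volume $1/\ln n$ around a fixed point $x_0$, and Poissonize on it. Define $\ell$ by $nf(x_0)V(\mathcal B(0,\ell))=k$. The small ball contains at least $cn/(\ln n)^2$ disjoint balls $\mathcal B(x,2\ell)$.

Fix a unit vector $u$ and a small $\delta>0$. In each of these balls put
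$$A=\mathcal B\big(x+\ell u/2,(1/2+2\delta)\ell\big),\qquad U=\mathcal B\big(x,(1-3\delta)\ell\big)\setminus A .$$
Require that $U$ contain exactly $k$ points, and that $A$ contain exactly two, namely $x'\in\mathcal B(x,\delta\ell)$ and $y'\in\mathcal B(x+\ell u,\delta\ell)$.

The ball with diameter $x'y'$ then lies in $A$, so $x'y'$ is a Delaunay edge. Since $N(x',y')>k$, its midpoint is not in $D_k$.

We have $\mu(A)+\mu(U)\le k(1+O(\delta))$ and $\mu(U)\ge k(1-2^{-d}-O(\delta))$. By Stirling's formula, the configuration has probability at least $\exp(-k/a_d-O(\delta)k)$. For small $\delta$ this is at least $n^{-1+c}$. By independence, the configuration a.a.s. occurs in one of the balls. □

## C Proof of Theorem 1

Let $z_\sigma$ be the circumcenter of a Delaunay $d$-simplex $\sigma$. The main step is to construct one family without overhangs.

**Lemma 5.** *Let $\rho$ and $\alpha$ be deterministic and of one of the following two types:*

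- *(inner) $\rho=h$ and $\alpha=-(3C_1+1)h$;*
- *(outer) $C_1h\le\rho\le\tau/4$ and $\alpha=\rho$.*

*With probability $1-O(n^{-2})$, some family without overhangs contains every $\sigma$ with $b(z_\sigma)\le\alpha$, and no $\sigma$ with $b(z_\sigma)>\alpha+\rho$.*

*Proof.* Work on $E_n$. Write $w=w(\rho)$, $t=t(\rho)$ and $Z=\{\alpha\le b\le\alpha+\rho\}$. By Lemma 2, an empty ball $B=\mathcal B(z,R)$ with $z\in Z$, whose closure meets $S$, satisfies
$$b(z)^+\le R\le b(z)^++Ct\le C\rho,\qquad \overline B\cap S\subset\{y:|y-\Pi(z)|\le C_2w,\ b(y)\ge-C_2t\}. \tag{2}$$

Put $L=15d$ and $M=(7L+3)C_2$. Fix a $w$-net of $\partial S$ with at most $n$ points. For each net point $p$, the set
$$\{y\in S:|y-p|\le(M+1+C_2)w,\ b(y)\ge-C_2t\}$$
has volume $O(w^{d-1}t)=O(h^d)$. By Chernoff's bound, we may assume that each of these sets contains at most $C\ln n$ observations.

*Step 1: a slowly rising path.* Allow a step out of $\sigma$ through a facet $F$, with outer normal $u$, when $\langle u,\hat\nu(x_F)\rangle\le\varepsilon_n$. Consider the family of all simplices reachable by such steps from those with $b(z_\sigma)\le\alpha$. It has the required properties, unless some chain of steps leaves the convex hull or reaches a simplex with $b(z_\sigma)>\alpha+\rho$. Suppose that this happens, and take a shortest such chain.

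The Voronoi edge dual to a step starts at $z_\sigma$ and has direction $u$. It ends at the next circumcenter, or is a half-line if the step leaves the hull. Each of its points is the center of an empty ball through the vertices of $F$. These edges form a path without repeated edges. The path has a subarc in $Z$ that goes from level $b=\alpha$ to level $b=\alpha+\rho$.

At a point $z$ of this subarc, (2) gives $|x_F-\Pi(z)|\le C_2w=o(\varepsilon_n)$. By Lemma 3, $\langle u,\nu(z)\rangle\le2\varepsilon_n$. So $b$ increases at rate at most $2\varepsilon_n$ per unit length.

*Step 2: many circumcenters at almost the same level.* Cut the subarc into consecutive pieces. A piece ends, and is called complete, when its projection first reaches distance $Mw$ from the projection of its starting point. Only the last piece can be incomplete.

By (2) and the bound on the number of observations, a piece uses at most $C(\ln n)^d$ Voronoi edges, each for a length at most $C\rho$. The total ascent of $b$ on a piece is therefore at most $\delta\rho$, where
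$$\delta=C\varepsilon_n(\ln n)^d\to0 .$$
The net rise of the subarc is $\rho>\delta\rho$, so some complete piece has nonnegative net rise. On that piece the total descent is also at most $\delta\rho$. Hence $b$ stays within $\delta\rho$ of its initial value.

Let $p_0$ be the projection of the starting point of this piece. For $1\le j\le L$, choose a point of the piece whose projection is at distance $7jC_2w$ from $p_0$, and follow its Voronoi edge forward. By (2), the projection moves by at most $2C_2w$, so we reach a Voronoi vertex before the piece ends.

The $L$ vertices so obtained have projections at least $3C_2w$ apart. By (2) again, their dual simplices have pairwise disjoint vertex sets. All $L$ circumcenters lie in one set
$$Z'=\{z\in Z:|\Pi(z)-p|\le(M+1)w,\ |b(z)-\beta|\le2\delta\rho\},$$
where $p$ is in the net and $\beta$ is in a grid of mesh $\delta\rho$. There are at most $n^2$ such sets.

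*Step 3: this is unlikely.* Fix $Z'$. Consider the $(d+1)$-tuples of points of $S$ whose circumball has its center in $Z'$ and satisfies (2). In the Blaschke–Petkantschin formula:

- the center ranges over a volume $O(\delta\rho w^{d-1})$;
- the radius is $O(\rho)$ and ranges over an interval of length $O(t)$;
- the $u_i$ lie in a cap of radius $O(w/\rho)$ around $-\nu(z)$, whose convex hull has volume $O((w/\rho)^{d+1})$.

For the inner type the last condition is trivial, since $w=\rho$. The tuples thus have measure at most
$$C\,\delta\rho w^{d-1}\cdot t\rho^{d^2-1}\cdot(w/\rho)^{d^2-1}(w/\rho)^{d+1}=C\delta\,(w^{d+1}/\rho)^{d+1}=C\delta h^{d(d+1)} .$$
Disjoint tuples of observations are independent. So the outcome of Step 2 has probability at most $n^2\big(C\delta(\ln n)^{d+1}\big)^L$. This is $O(n^{-2})$, because $\varepsilon_n^L=n^{-5}$. □

*Proof of Theorem 1.* Note that $\Delta_n=r^2+h^d/r^{d-1}$. By Lemma 2, for $C_1h\le\rho\le\tau/4$, every simplex with $b(z_\sigma)\le2\rho$ has diameter at most $C_3w(\rho)$, for a constant $C_3$. Put
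$$\rho_*=\min\big(\tau/4,\ (c_0r/C_3)^{d+1}h^{-d}\big).$$

If $\rho_*\ge C_1h$, use the outer type in Lemma 5 with $\rho=\rho_*$. The simplices of the resulting family have diameter at most $c_0r$, so they belong to $D_k$. We have $t(\rho)\le Cr^2$ if $\rho=\tau/4$, and $t(\rho)\le Ch^d/r^{d-1}$ otherwise.

If $\rho_*<C_1h$, then $r\le Ch$, and we use the inner type. The family lies in $D_k$ by Property 1(1), which was proved with the constant $3C_1$. Here $t(\rho)=h\le Ch^d/r^{d-1}$.

In both cases $t(\rho)\le C\Delta_n$, and the family survives the pruning.

Let $b(y)\le-Ct(\rho)$ with $C$ large. By Lemma 2(2), $y$ lies in no empty ball of radius $\tau$, so it lies in some Delaunay $d$-simplex $\sigma$. Suppose that $b(z_\sigma)>\alpha$. For the outer type, the circumradius exceeds $\rho$, which contradicts Lemma 2(2). For the inner type, Lemma 2(1) gives $b(y)\ge\alpha-C_1h$, again a contradiction. So $\sigma$ is in the family, and $\{b\le-C\Delta_n\}\subset D_k^\flat$.

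The simplices of $D_k$ have their vertices in $S$ and diameter at most $C_0r$. Taylor's formula for $b$ gives $D_k^\flat\subset\{b\le Cr^2\}$.

A free facet $F$ of $D_k^\flat$ therefore lies in $\{|b|\le C\Delta_n\}$, and it is not an overhang. Since $r\le n^{-1/(2d)}=o(\varepsilon_n)$, Lemma 3 gives $\langle u_F,\nu(x)\rangle\ge\varepsilon_n/2$ for all $x\in F$. Lemma 4 now provides the isotopy.

If $a>2a_d$, all the exceptional probabilities are summable, and the Borel–Cantelli lemma gives the e.a.s. statement. □

## D Proof of the result for the case $d=2$

A *defect* is an ordered triple $(x,y,z)$ spanning a Delaunay triangle with longest side $xy$, such that $xy$ is in the graph and $zy$ is not. Since $N(y,z)<N(y,x)$, the conditions on the graph are equivalent to
$$N(x,y)\le k<N(z,y) \tag{3}$$
together with
$$N(y,x)\le k\ \text{ (mutual graph)},\qquad N(y,z)>k\ \text{ (symmetric graph)}. \tag{4}$$

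We use the following notation:

- $\ell=|x-y|$, $s=|x-z|$, and $\theta$ is the angle at $x$;
- $B$ is the open circumdisc and $R$ its radius;
- $B_x=\mathcal B(x,\ell)$ and $B_z=\mathcal B(z,|z-y|)$;
- $L=B_z\setminus B_x$ and $M=B_x\setminus B_z$;
- $N_L$ and $N_M$ count the points other than $x,y,z$ in $L$ and $M$.

Condition (3) implies $N_L>N_M$.

### D.1 Defects are the only obstruction

In D.1 and D.2 we assume $n^{1/14}\le k=o(n)$ and work on $E_n$.

Consider a Delaunay triangle with a side of length $\ell>c_0r$. If $R\le\tau$, Lemma 2(2), applied at both ends of this side, gives $\ell/R\le C\ell+C(h/R)^{2/3}$. So in all cases
$$R\ge c\min(1,r^3/h^2)\gg r. \tag{5}$$
By Lemma 2(2) again, the direction from any vertex $x$ to the circumcenter is $\nu(x)+o(1)$. Also, $b\ge-Ct_*$ on the closed circumdisc, where $t_*=\max(h^{4/3},h^2/r)=o(r)$.

**Lemma 6.** *If there is no defect, then $D_k\cong S$.*

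*Proof.* Let $e$ be an edge of $D_k$ with an endpoint $x$. Let $u$ be a unit normal to $e$ such that no triangle of $D_k$ is adjacent to $e$ on the side of $u$. We claim that $b(x)=o(1)$ and $u=\nu(x)+o(1)$.

If the half-plane on that side is empty, this is Lemma 2(2). Otherwise, the Delaunay triangle on that side has a side missing from the graph, so (5) applies. As there is no defect, $e$ is not its longest side. The angle opposite to $e$ is thus acute, and the circumcenter lies on the side of $u$. Since $|e|\le C_0r=o(R)$, the direction from $x$ to the circumcenter is $u+o(1)$. The claim follows.

The claim cannot hold for both normals of $e$. So every edge of $D_k$ lies in a triangle of $D_k$, and the free edges satisfy the condition of Lemma 4. Every observation has its nearest neighbor within $3C_1h\le c_0r$, so it lies on an edge of $D_k$. Hence $D_k$ is a union of triangles.

By Lemma 2(2), a point with $b\le-Ch$ lies in a triangle of circumradius less than $C_1h$, and this triangle belongs to $D_k$. Finally, $D_k\subset\{b\le C_0r\}$. Lemma 4 applies. □

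### D.2 The shape of a defect

For a defect, the preceding estimates and $\sin\theta=|z-y|/(2R)$ give
$$c_0r<|z-y|<\ell<C_0r,\quad \theta\le C\max(r,h^2/r^2),\quad b\ge-Ct_*\text{ on }\overline B,\quad V(B\cap S)\le C_0h^2. \tag{6}$$
The line $xy$ makes an angle $o(1)$ with the tangent at $\Pi(x)$. The angle at $z$ is obtuse, so $z$ and the circumcenter are on opposite sides of this line. Thus $z$ is on its *inner* side, the one opposite to $\nu(x)$.

Consider any triple with these properties. Projecting on $xy$ gives $s+|z-y|-\ell=O(s\theta^2)$. So $L$ lies in an annulus of area $O(\ell s\theta^2)=o(\ell s)$.

On the other hand, $M\cap S$ contains the points $x+\varrho u$ with $\ell-s/4<\varrho<\ell$ and $u$ a unit vector within angle $1/4$ of $-\nu(x)$. Indeed, their distance to $z$ is at least $\varrho-s/2>|z-y|$. Thus $V(M\cap S)\ge c\ell s$. Given the triple,
$$P(N_L>N_M)\le E\,2^{N_L-N_M}\le e^{-cn\ell s}.$$
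By a union bound over triples, a.a.s. every defect also satisfies
$$s\le Ch^2/r. \tag{7}$$

Call a triple *admissible* if it satisfies (6) and (7), with $z$ on the inner side. The expected number of admissible triples of observations is at most
$$Cn^3\cdot t_*\cdot rt_*\cdot(h^2/r)^2\max(r,h^2/r^2)\le C(\ln n)^5\big(n^{1/2}k^{-5/2}+n^{-1/3}\big).$$
For $k\ge n^{1/4}$ this tends to 0, and so does $\Lambda_n$. With Lemma 6, Theorem 2 follows in this range.

### D.3 Counting defects

From now on $\ln n\le k\le n^{1/4}$, so that $kr\to0$. We work with the Poisson process of intensity $\mu$. The parabolic rescaling below is the one familiar from random convex hulls [12].

For a triple with $xy$ nearly tangent to the boundary and $z$ on the inner side, put $p=\Pi(x)$, $m=nf(p)$ and
$$\lambda_1=-m\ell\,b(x),\quad\lambda_2=-m\ell\,b(y),\quad\omega=m\ell^2\theta,\quad\zeta=m\ell s,\quad g=\frac{\pi m\ell^2/2-k}{\sqrt k}.$$
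These parameters, the point $p$ and one of two orientations determine the triple.

Fix $T>1$. Call the triple *regular* if $(\lambda_1,\lambda_2,\omega,\zeta)\in[1/T,T]^4$ and $|g|\le T$. We may assume that $c_0,C_0$ were chosen so that $c_0r<\ell<C_0r$ for regular triples.

Unless restricted, the estimates (a)–(d) hold uniformly over regular triples. When $k\ge n^{1/14}$, they also hold uniformly over admissible triples, for which $\lambda_1,\lambda_2,\omega,\zeta=O(\ln n)$. In both cases $m\ell^2\asymp k$.

**(a) The measure.** Use normal coordinates for $x$, the coordinates $(|y-x|,b(y))$ for $y$, and polar coordinates around $x$ for $z$. The first two Jacobians are $1+o(1)$. For each orientation,
$$d\mu^{\otimes3}=(1+o(1))\,\frac{\zeta}{m^2\ell^6}\,\frac{\sqrt k}{\pi m\ell}\;dp\,dg\,d\lambda_1\,d\lambda_2\,d\omega\,d\zeta .$$

**(b) The sets $L$ and $M$.** In polar coordinates around $x$, with angle $\phi$ measured from $xz$, the circle $\partial B_z$ has equation
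$$\varrho(\phi)=s\cos\phi+\sqrt{|z-y|^2-s^2\sin^2\phi}.$$
We have $\varrho(\pm\theta)=\ell$ and $\varrho'(\phi)=-s\sin\phi\,(1+O(s/\ell))$. Hence $\varrho(\phi)-\ell=(1+o(1))\,s(\cos\phi-\cos\theta)$.

The set $L$ lies in the small segment of $B_z$ cut off by the chord from $y$ to its mirror image in the line $xz$. So $L$ is within distance $O(\ell\theta)$ of $y$, and is seen from $y$ within an angle $o(1)$ of the inward normal. Consequently $L\subset S\setminus B$.

Up to an angle $o(1)$, the part of $M$ in $S\setminus B$ is its inner half. Integrating in $\phi$ gives
$$\mu(L)=(1+o(1))\,\frac23\,\frac{\zeta\omega^3}{(m\ell^2)^3},\qquad\mu(M\setminus B)=(1+o(1))\,\pi\zeta .$$

**(c) The circumdisc.** Use the orthonormal frame at $p$ whose first axis is tangent, oriented towards $y$, and whose second axis points inward. Write points as $(\ell\xi,\eta/(m\ell))$. Near $p$, the boundary is a graph $\eta=O(kr\xi^2)$.

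The disc $B$ contains the outer half-disc with diameter $xy$. For $1/4\le\xi\le3/4$, its inner arc has height at least $c(\lambda_1+\lambda_2+\omega)-o(1)$. Hence
$$\mu(B)\ge c(\lambda_1+\lambda_2+\omega)-o(1).$$

For regular triples, $R\sim\ell/(2\theta)=O(kr)=o(1)$. The inner arc converges locally uniformly to the parabola
$$q(\xi)=\lambda_1(1-\xi)+\lambda_2\xi+\omega\xi(1-\xi),$$
and $B$ lies in a fixed region $\{\eta\le C-c\xi^2\}$. So $B\cap S$ stays within $O(r)$ of $x$, and $\mu(B)=A+o(1)$, where $A=\int q^+$.

**(d) The common part.** Put $I=(B_x\cap B_z)\setminus B$. By H1 and H3, the curvature of $\partial S$ and the variation of $f$ change its mass by $O(kr)$. Therefore
$$\mu(I)=\frac\pi2m\ell^2+O(1+\lambda_1+\lambda_2+\zeta+\mu(B))=k+g\sqrt k+o(\sqrt k).$$
By Stirling's formula, $I$ contains exactly $k-2$ points with probability at most $Ce^{-cg^2}/\sqrt k$. For regular triples this probability is $(1+o(1))\varphi(g)/\sqrt k$, where $\varphi$ is the standard normal density.

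Now add the triple to the process. Let $\mathcal A$ be the event that, among the other points, none lies in $B\cup M$, exactly one lies in $L$, and exactly $k-2$ lie in $I$. We denote the point in $L$ by $v$.

Both $x$ and $z$ belong to $B_x\cap B_z$. Thus $\mathcal A$ is exactly the event that $B$ is empty, (3) holds and $N_L=1$. For regular triples,
$$P(\mathcal A)=(1+o(1))\,\frac23\,\frac{\zeta\omega^3}{(m\ell^2)^3}\,e^{-A-\pi\zeta}\,\frac{\varphi(g)}{\sqrt k}. \tag{8}$$

Let $\beta\in(0,1)$ be the fraction of a disc covered by an equal disc centered on its boundary. For a regular triple and given $\mathcal A$, each of $N(y,x)$ and $N(y,z)$ is, up to $O(1)$, the sum of two independent variables with laws
$$\mathrm{Bin}\big(k-2,\ \beta+O(1/k)\big)\qquad\text{and}\qquad\mathrm{Poisson}\big((1-\beta)(k+g\sqrt k)+O(1)\big).$$
By the central limit theorem, the conditional probability of (4) is $\Psi(\kappa g)+o(1)$. Here $\Psi$ is the normal distribution function, and $\kappa$ is a constant whose sign depends on the graph. For either sign,
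$$\int\varphi(g)\Psi(\kappa g)\,dg=\frac12. \tag{9}$$

A *regular defect* is a defect whose triple is regular and has $N_L=1$. A triple is *bare* if no point on the outer side of $xy$, within $C_0r$ of $x$, is joined to both $x$ and $y$.

On $E_n$, a bare defect gives an edge of $D_k$ that lies in no triangle of $D_k$. Near its midpoint, $D_k$ is an interval. So $D_k\not\cong S$.

**Lemma 7.** *Fix $T'>0$. Uniformly over regular triples, given $\mathcal A$, the following holds with probability $1-o(1)$: the triple is bare, and no other regular defect has its first point within $T'r$ of $x$.*

*Proof.* Let $\Sigma$ be the set of points of $S$ within $Cr$ of $x$ and within $Cr/k$ of $\partial S$, where $C$ is large in terms of $T$ and $T'$. Put $\delta=rk^{-1/4}$.

Given $\mathcal A$ and $v$, the remaining points consist of $k-2$ independent points in $I$ and a Poisson process outside $B\cup B_x\cup B_z$. Their first two factorial moment measures are at most $C\mu$ and $C\mu^{\otimes2}$. Since $\mu(\Sigma)=O(1)$, a first moment bound gives, with probability $1-O(k^{-1/4})$:

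(i) the only pairs of points of $\Sigma$ at distance at most $\delta$ are $\{x,z\}$ and $\{y,v\}$.

Every disc of radius $\ell+\delta/2$ centered in $\Sigma$ contains one of $O(k^{1/4})$ fixed discs of radius $\ell+\delta/4$ centered in $\Sigma$. The number of points in each of these has conditional mean at least $k+ck^{3/4}$ and variance $O(k)$. Chebyshev's inequality gives, with probability $1-O(k^{-1/4})$:

(ii) no two points of $\Sigma$ at distance at least $\ell+\delta/2$ are joined.

Take a point of the process on the outer side of $xy$ and within $C_0r$ of $x$. It lies in $\Sigma$, within $O(r/k)$ of the line $xy$. It is outside $B$, hence outside the outer half-disc with diameter $xy$. By (i), it is farther than $\delta$ from $x$ and $y$. Its projection on the line is therefore at least $\delta/2$ beyond one end of $[x,y]$. By (ii), it is not joined to the other end. So the triple is bare.

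Let $(x',y',z')$ be a regular defect with $|x'-x|\le T'r$, and let $v'$ be its fourth point. Then $\{x',z'\}$ and $\{y',v'\}$ are disjoint pairs in $\Sigma$, each of diameter $O(r/k)$. The first pair is nearly tangent to $\partial S$ and the second is nearly normal. By (i), they are $\{x,z\}$ and $\{y,v\}$ respectively.

In the first pair, $x'$ is the point farther from $y'$, so $x'=x$. In the second, $y'$ is the point closer to $x'$, so $y'=y$. The two triples coincide. □

Let $W_T$ be the number of bare regular defects. We combine the Mecke formula with (a), (8), Lemma 7 and $m\ell^2\sim2k/\pi$. This gives $EW_T=(\gamma_T+o(1))\Lambda_n'$, where $\gamma_T>0$ increases to 1 as $T\to\infty$. By (9), and counting both orientations,
$$\Lambda_n'=2\cdot\frac12\cdot\frac{2}{3\pi}\Big(\frac{\pi}{2k}\Big)^{13/2}J\int_0^\infty\zeta^2e^{-\pi\zeta}d\zeta\int_{\partial S}\sqrt{nf},\qquad J=\int_{(0,\infty)^3}\omega^3e^{-A}\,d\lambda_1d\lambda_2d\omega .$$

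To compute $J$, write $q(\xi)=\omega(\xi+\alpha_1)(1+\alpha_2-\xi)$ with $\alpha_1,\alpha_2>0$, and put $H=1+\alpha_1+\alpha_2$. Then $A=\omega H^3/6$ and $d\lambda_1d\lambda_2=\omega^2H\,d\alpha_1d\alpha_2$. Hence
$$J=5!\,6^6\iint H^{-17}d\alpha_1d\alpha_2=\frac{5!\,6^6}{16\cdot15}=\frac{6^6}2 .$$
The integral in $\zeta$ equals $2/\pi^3$. It follows that $\Lambda_n'=\Lambda_n$.

**Lemma 8.** *If $k\ge n^{1/14}$, the expected number of admissible defects that are not bare regular defects is at most $(\epsilon_T+o(1))\Lambda_n$, where $\epsilon_T\to0$ as $T\to\infty$.*

*Proof.* By (a), the admissible triples have total measure at most $(\ln n)^C\sqrt n\,k^{-5/2}$. By (b), $P(N_L\ge2)\le(\ln n)^Ck^{-6}$. So defects with $N_L\ge2$ contribute $o(\Lambda_n)$.

For $N_L=1$, estimates (a)–(d) bound the density in the parameters by
$$C\Lambda_n\,\zeta^2\omega^3e^{-c(\lambda_1+\lambda_2+\omega+\zeta+g^2)},$$
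with $c$ and $C$ independent of $T$. This is integrable, so nonregular triples contribute at most $\epsilon_T\Lambda_n$. By Lemma 7, regular defects that are not bare contribute $o(\Lambda_n)$. □

### D.4 Proof of Theorem 2

Cut $\partial S$ into arcs of length between $r$ and $2r$. Let $I_j$ indicate that some bare regular defect has $\Pi(x)$ in the $j$th arc. This variable depends only on the process within $O(r)$ of the arc, so the sets $J_j$ can be taken of bounded size. Also $p_j=O(r\Lambda_n)=O(k^{-6})$.

By Lemma 7, the expected number of regular defects having another one within distance $O(r)$ is $o(\Lambda_n)$. Hence $\sum_jp_j=(\gamma_T+o(1))\Lambda_n$, and both double sums in the Poisson approximation are $o(\Lambda_n)$. Whether or not $\Lambda_n$ is bounded, we get
$$P(W_T=0)=e^{-\gamma_T\Lambda_n}+o(1).$$

Bare regular defects and admissible defects are determined by the points in $\{b\ge-4C_0r\}$, a set of probability $O(r)$. By Poissonization, the probabilities of their existence change by $o(1)$ when we return to the sample. Therefore
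$$P(D_k\cong S)\le e^{-\gamma_T\Lambda_n}+o(1).$$

By passing to subsequences, we may assume that $\Lambda_n\to\infty$ or that $\Lambda_n$ is bounded. In the first case the proof is complete. In the second case $k\ge n^{1/14}$ for large $n$. Then D.2 and Lemmas 6 and 8 give
$$P(D_k\cong S)\ge e^{-\gamma_T\Lambda_n}-\epsilon_T\Lambda_n-o(1).$$
Letting $T\to\infty$ concludes the proof. □

## E Proof of Theorem 3

We build a configuration in which two $d$-simplices of $D_k$ are pinched together along a $(d-2)$-face.

*Step 1: a model configuration.* Use coordinates $(\xi,\eta)\in\mathbb R^{d-1}\times\mathbb R$. As $d\ge3$, there are orthonormal vectors $e,e'$ in $\mathbb R^{d-1}$. Put $\varrho=c_0/8$, $Q=2C_0$ and $A_0=1/(2Q^2)$.

Let $E$ consist of $d-1$ affinely independent points $(\xi,1)$ with $|\xi|=\varrho$ and $\xi\perp e$. Among the graphs $\eta=-A|\xi|^2+(\text{affine function of }\xi)$, those passing through $E$ are
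$$\eta=1+A(\varrho^2-|\xi|^2)+v\langle\xi,e\rangle,\qquad(A,v)\in\mathbb R^2. \tag{10}$$

Let $\xi_1,\dots,\xi_6$ be, in this order,
$$\tfrac\varrho2e,\qquad Qe,\qquad2\varrho e'+\tfrac{\varrho^2}Qe,\qquad2\varrho e'-\tfrac{\varrho^2}Qe,\qquad-Qe,\qquad-\tfrac\varrho2e .$$
The vectors $n_j=(\varrho^2-|\xi_j|^2,\langle\xi_j,e\rangle)$ have distinct directions, occur in this cyclic order, and have consecutive angular gaps smaller than $\pi$. For a small fixed $\epsilon>0$, put
$$q_j=\big(\xi_j,\ 1+A_0(\varrho^2-|\xi_j|^2)+\epsilon|n_j|\big).$$

The point $q_j$ is on or above the graph (10) exactly when $\langle n_j,(A-A_0,v)\rangle\le\epsilon|n_j|$. These six inequalities define a hexagon circumscribed about the circle of center $(A_0,0)$ and radius $\epsilon$. So, with indices modulo 6, each set $E\cup\{q_j,q_{j+1}\}$ lies on a unique graph (10), and the other four points are strictly above it. For small $\epsilon$, the parameters of these six graphs are close to $(A_0,0)$, and all $d+5$ points satisfy $1/2\le\eta\le3/2$.

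*Step 2: placing it at the boundary.* For a small $\delta>0$, put
$$t=\frac{\delta\ln(1/r)}{nr^{d-1}},\qquad\kappa=\frac tr=\frac{\delta\ln(1/r)}k\le\delta .$$
At $p\in\partial S$, identify $\mathbb R^{d-1}$ with the tangent space and send $(\xi,\eta)$ to $p+r\xi-t\eta\,\nu(p)$. For $A>0$, an inequality
$$\eta<-A(|\xi|^2+\kappa^2\eta^2)+(\text{affine function of }\xi)$$
describes a Euclidean ball.

The coefficients of the ball through $E\cup\{q_j,q_{j+1}\}$ solve a linear system that is nonsingular at $\kappa=0$. They therefore vary continuously with $\kappa$ and with the points. Take $\delta$ small, and let each point move in a small fixed neighborhood. Then the six open balls contain none of the $d+5$ points, lie in $\{\eta<2-|\xi|^2/(3Q^2)\}$, and have radius $O(r^2/t)$.

In case (1), $k\le ck_n^*$ with $c\le1$ gives $r^2/t\le(d+2)c/\delta$, which is small when $c$ is small. The balls then lie in $\mathcal B(p,\tau)$, where $S\subset\{\eta\ge-r^2|\xi|^2/(t\tau)\}$. In case (2), take $p$ in a fixed compact part of the flat piece, so that $S\subset\{\eta\ge0\}$.

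In both cases the small neighborhoods lie in $S$, and the six balls meet $S$ only inside the box $\{|\xi|\le3Q,\ |\eta|\le2\}$.

Suppose that this box contains exactly $d+5$ observations, one in each neighborhood. The six simplices $E\cup\{q_j,q_{j+1}\}$ are then Delaunay. They form a closed cycle around $E$, so they are all the Delaunay $d$-simplices containing $E$.

On $E_n$, the points $q_2$ and $q_5$ are joined to no vertex of $E$, while the other $d+3$ points are pairwise joined. Near the barycenter of $E$, both $D_k$ and the union of its $d$-simplices thus coincide with the union of the simplices $E\cup\{q_3,q_4\}$ and $E\cup\{q_6,q_1\}$. These meet only along $E$.

The link of that barycenter is the join of a $(d-3)$-sphere with two disjoint arcs, and so has the homotopy type of a $(d-2)$-sphere. The local homology is therefore nonzero in degree $d-1$. This is impossible in a $d$-manifold with boundary.

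*Step 3: the configuration occurs.* Poissonize on the strip $\{b\ge-Cr\}$. A box has mass $O(\delta\ln(1/r))$, and each small neighborhood has mass at least 1 for large $n$. The configuration therefore has probability at least $r^{C\delta}$, which is at least $r$ if $\delta$ is small. There are at least $c\,r^{-(d-1)}\ge c\,r^{-2}$ disjoint boxes. By independence, one of them a.a.s. contains the configuration. This proves (1) and (2).

*Step 4: the ball.* By monotonicity, take $k=\lceil Ck_n^*\rceil$. On $E_n$, let $B=\mathcal B(z,R)$ be the circumball of a Delaunay $d$-simplex.

If $b(z)\le\tau/2$, Lemma 2 gives $\operatorname{diam}(\overline B\cap S)=O(w(\tau))$. If $b(z)>\tau/2$, Lemma 2(2) gives $R-b(z)=O(t(\tau))$. Then $\overline B\cap S$ lies in a cap of the ball $S$ of height $O(t(\tau))$, whose diameter is again $O(w(\tau))$.

Since $w(\tau)\asymp(k_n^*/n)^{1/d}$, all Delaunay edges have length at most $c_0r$ when $C$ is large. Hence $D_k$ is the convex hull of the sample on $E_n$, and $E_n$ holds e.a.s. □
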